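# A Short Proof of Convergence for Planar Extremum Seeking with a Three-Robot Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skobeleva, Fidan, Ugrinovskii and Petersen proved that three robots acquire a formation and approach the maximizer of a planar field with bounded Hessian, provided that a linear matrix inequality (LMI) holds and the initial and target triangles are suitably aligned. We give a short proof of this theorem, with the same constant. Evaluating the LMI at two vectors shows that the field is strongly concave and bounds its modulus of concavity. One scalar differential inequality then finishes the proof, and gives a smaller radius under a weaker condition on the Hessian. The argument also shows that only fields unbounded below can meet the hypotheses. We therefore prove the theorem for real-valued fields, without the original restriction to nonnegative ones, and add a local version that applies to Gaussian fields.

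## I. Introduction

In source seeking, mobile sensors look for the maximizer of a field whose gradient they cannot measure. A single vehicle can recover the gradient by dithering [1]. A team can estimate it from simultaneous samples, as in [2], [3].

Skobeleva, Fidan, Ugrinovskii and Petersen [4] considered three robots that climb the estimated gradient while they are still acquiring their formation. Their main result, Theorem 1 of [4], bounds the asymptotic distance to the maximizer in terms of a solution of an LMI. The only proof we know is the original one. It writes the errors as a six-dimensional uncertain system with three inputs and applies a matrix Lyapunov function and the S-procedure. Most of its appendix is spent bounding the inputs, in particular showing that one of them decays exponentially.

The analytic tools used below are standard. The gradient estimate of [4] is the simplex gradient, whose error bound is classical [5], [6]. Robustness of gradient flows to such errors is treated by Sontag [7]. Closest in approach is the work of Michael, Manzie, Wood, Zelazo and Shames [8], who combine these two ideas for a different, discrete-time formation controller under the Polyak–Łojasiewicz condition. These works do not treat the LMI of [4] or its bound.

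Our contribution is the link between that LMI and the elementary theory. We (i) extract two scalar inequalities from the LMI, (ii) deduce the theorem of [4] using only the squared distance to the maximizer, and (iii) determine which fields satisfy the LMI. The uncertain system, the matrix Lyapunov function, the S-procedure, the decay estimates for the inputs and the Lipschitz condition on the Hessian are all avoided. No result of [4] is used.

Section II defines the problem. Section III presents the control law and the theorem. Section IV discusses its scope and gives examples, and Section V concludes. The main proofs are in the Appendix.

## II. Problem Definition

Three robots move in the plane according to

$$\dot x_i=v_i,\qquad i\in\{0,1,2\}.$$

They share their positions and the values $f(x_i)$ of an unknown field $f$. The relative positions $r_i=x_i-x_0$, $i\in\{1,2\}$, should converge to given vectors $r_i^*$, and the error $z=x_0-x^*$ with respect to the maximizer $x^*$ should become small. Norms are Euclidean, or induced by the Euclidean norm.

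**Assumption 1.** The field $f:\mathbb R^2\to\mathbb R$ satisfies:

1. $f$ is twice continuously differentiable and has a maximum at $x^*$;
2. for some $M_H>0$, $\|\nabla^2f(x)\|\le M_H$ for all $x$;
3. for some $G_H>0$, $\|\nabla^2f(x)-\nabla^2f(y)\|\le G_H$ for all $x,y$.

These conditions are among conditions (i)–(vi) of [4, Assumption 1], with the same constants. We write $H=\nabla^2f(x^*)$, let $\mu$ be the smallest eigenvalue of $-H$, and put $m=\mu-G_H$.

## III. Extremum Seeking and Formation Acquisition

### A. Two Consequences of Taylor's Formula

Assumption 1(2) gives, for all $x,r$,

$$|f(x+r)-f(x)-r^T\nabla f(x)|\le \tfrac12M_H\|r\|^2. \tag{1}$$

Assumption 1(3) gives $\nabla^2f(x)\preceq H+G_HI\preceq -mI$ for all $x$. Since $\nabla f(x^*)=0$, it follows that, for all $z$,

$$z^T\nabla f(x^*+z)=\int_0^1 z^T\nabla^2f(x^*+sz)\,z\,ds\le -m\|z\|^2. \tag{2}$$

### B. Control Algorithm

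For gains $k_0,k_1,k_2>0$, the control law of [4] is

$$v_0=k_0g,\qquad v_i=k_0g-k_i(r_i-r_i^*),\quad i\in\{1,2\}, \tag{3}$$

where

$$g=R^{-1}\begin{bmatrix}f(x_1)-f(x_0)\\ f(x_2)-f(x_0)\end{bmatrix},\qquad R=\begin{bmatrix}r_1^T\\ r_2^T\end{bmatrix}.$$

Subtracting $v_0$ from $v_i$ gives $\dot r_i=-k_i(r_i-r_i^*)$, so

$$r_i(t)=e^{-k_it}r_i(0)+(1-e^{-k_it})r_i^*. \tag{4}$$

The $i$th entry of $R(g-\nabla f(x_0))$ is $f(x_0+r_i)-f(x_0)-r_i^T\nabla f(x_0)$. Thus (1) gives the usual simplex gradient estimate

$$\|g-\nabla f(x_0)\|\le\eta(t):=\tfrac12M_H\|R^{-1}\|\sqrt{\|r_1\|^4+\|r_2\|^4}. \tag{5}$$

We write $R^*$ and $\eta^*$ for the values of $R$ and $\eta$ at $r_i=r_i^*$.

### C. Invertibility of $R(t)$

We keep the standing assumption of [4] on the initial configuration.

**Assumption 2.** The vector $r_1(0)$ is a positive multiple of $r_1^*\ne0$. The vectors $r_2(0)$ and $r_2^*$ lie in the same open half-plane bounded by the line $\mathbb Rr_1^*$.

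The half-plane must be open for $R(0)^{-1}$ and $R^{*-1}$ to exist. By (4) and convexity, $r_1(t)$ stays on the open ray through $r_1^*$ and $r_2(t)$ stays in the open half-plane. Hence $R(t)$ and $R^*$ are invertible, which is our only use of Assumption 2. By continuity of inversion,

$$\eta(t)\to\eta^*\qquad(t\to\infty). \tag{6}$$

After substituting (4), the equation $\dot x_0=k_0g$ is continuous in $t$. It is also globally Lipschitz in $x_0$, uniformly in $t$, because $R^{-1}$ and $r_i$ are bounded and $\|\nabla f(x_0+r_i)-\nabla f(x_0)\|\le M_H\|r_i\|$. The closed loop therefore has a unique solution on $[0,\infty)$.

### D. Convergence Analysis

Let $I$ be the $2\times2$ identity matrix, and set

$$A=\operatorname{diag}(-k_1I,\,-k_2I,\,k_0H),\qquad B=\begin{bmatrix}0&0&I\end{bmatrix}^T,\qquad \alpha_1=2k_0G_H.$$

The LMI of [4], for a $6\times6$ matrix $P=P^T\succ0$ and scalars $\lambda,\tau,\gamma_1,\gamma_2>0$, is

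$$\begin{bmatrix}
PA+A^TP+\tau\alpha_1^2BB^T+\lambda P&PB&PB&PB\\
B^TP&-\tau I&0&0\\
B^TP&0&-\gamma_1I&0\\
B^TP&0&0&-\gamma_2I
\end{bmatrix}\prec0. \tag{7}$$

We need only two scalar consequences of it. Here $\sigma_{\min}(P)$ is the smallest eigenvalue of $P$.

**Lemma 1.** *If (7) holds, then*

$$\mu>2G_H\qquad\text{and}\qquad \frac1{(\mu-2G_H)^2}<\frac{\gamma_1k_0^2}{\lambda\,\sigma_{\min}(P)}.$$

**Theorem 1.** *Under Assumptions 1 and 2, the control law (3) makes $x_i-x_0$ converge exponentially to $r_i^*$ for $i\in\{1,2\}$. Moreover:*

*(a) If $\mu>G_H$, then*

$$\limsup_{t\to\infty}\|x_0(t)-x^*\|\le\frac{\eta^*}{\mu-G_H}. \tag{8}$$

*(b) If (7) holds, then*

$$\limsup_{t\to\infty}\|x_0(t)-x^*\|^2\le\frac{\gamma_1k_0^2M_H^2\|R^{*-1}\|^2\left(\|r_1^*\|^2+\|r_2^*\|^2\right)^2}{4\lambda\,\sigma_{\min}(P)}. \tag{9}$$

The formation statement together with part (b) is Theorem 1 of [4]. The proofs of Lemma 1 and Theorem 1 are given in the Appendix.

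## IV. Scope and Examples

This section is not needed for the proof of Theorem 1.

**Fields satisfying the LMI.** For any positive gains, (7) is feasible if and only if $\mu>2G_H$. Necessity is part of Lemma 1. For sufficiency, take $P=I_6$ and $\tau=1/\alpha_1$. By Schur complements, (7) becomes

$$\lambda<2\min(k_1,k_2),\qquad \lambda+\gamma_1^{-1}+\gamma_2^{-1}<2k_0(\mu-2G_H),$$

which holds for small $\lambda$ and large $\gamma_1,\gamma_2$.

In particular, (7) implies $m>0$, and then $f(x)\le f(x^*)-\frac m2\|x-x^*\|^2$ is unbounded below. The problem statement of [4] takes $f\ge0$ on the whole plane, so under that convention no field meets the hypotheses of its theorem. Our proof does not exploit this. It applies to real-valued fields, where the hypotheses hold, for example, for every strictly concave quadratic and its perturbations with uniformly small Hessian.

**Sharpness.** Let $f(x)=-\frac\mu2\|x-x^*\|^2$, so that $M_H=\mu$ and $G_H$ can be taken arbitrarily small. Let $r_1\equiv r_1^*=(d,0)^T$ and $r_2\equiv r_2^*=(0,d)^T$ with $d>0$. Then $g=-\mu\big(z+\frac d2(1,1)^T\big)$, so $\|z\|\to d/\sqrt2$. The right side of (8) tends to $d/\sqrt2$ as $G_H\to0$, so the constant in (8) cannot be lowered. By Lemma 1, the radius given by (9) always exceeds $d$ in this example.

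**Nonnegative fields.** These are covered by a local form of the same argument.

**Corollary 1.** *Let Assumption 1(1)–(2) and Assumption 2 hold. Suppose that, for some $m_\rho,\rho>0$, we have $z^T\nabla f(x^*+z)\le-m_\rho\|z\|^2$ whenever $\|z\|\le\rho$. If $\|z(0)\|<\rho$ and $\sup_t\eta(t)<m_\rho\rho$, then $\limsup_{t\to\infty}\|z(t)\|\le\eta^*/m_\rho$.*

*Proof.* When $\|z\|=\rho$, (5) gives $\frac{d}{dt}\|z\|^2\le2k_0\rho(\eta-m_\rho\rho)<0$. Hence the trajectory never reaches this circle, and the proof of Theorem 1(a) applies with $m_\rho$ in place of $m$. ∎

For the Gaussian $f(x)=1000\,e^{-\|x-x^*\|^2/70000}$ simulated in [4], we may take $M_H=1/35$ and $m_\rho=e^{-\rho^2/70000}/35$. Suppose that the robots start in the right-angled formation above, with $d=0.4$ and $\|z(0)\|<200$. Then Corollary 1 with $\rho=200$ gives $\limsup\|z\|\le0.4\,e^{4/7}/\sqrt2<0.51$.

## V. Conclusion

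The LMI of [4] is feasible exactly when $\mu>2G_H$, and then the lead robot follows a perturbed gradient flow of a strongly concave function. The elementary bound for that flow is smaller than the bound supplied by any solution of the LMI. This proves the theorem of [4] and replaces its matrix computation by an explicit radius.

## Appendix

### A. Proof of Lemma 1

Choose a unit vector $u$ with $Hu=-\mu u$. Put

$$y=Bu,\qquad p=y^TPy,\qquad c=k_0\mu-\alpha_1=k_0(\mu-2G_H).$$

Then $Ay=-k_0\mu y$, $B^Ty=u$ and $p\ge\sigma_{\min}(P)>0$. For real $b$, evaluate the quadratic form in (7) at the nonzero vector $(y,\ \alpha_1u,\ bu,\ 0)$. The two terms $\pm\tau\alpha_1^2$ cancel, leaving

$$(\lambda-2c+2b)\,p-\gamma_1b^2<0.$$

Taking $b=0$ gives $c>\lambda/2>0$. Taking $b=c$ gives $\gamma_1c^2>\lambda p\ge\lambda\sigma_{\min}(P)$. These are the two claims. ∎

The choice $b=c$ makes $y$ a steady state of $\dot y=Ay+B(\alpha_1u+bu)$. Testing an LMI on a steady state is a familiar device: it is the zero-frequency case of the easy direction of the Kalman–Yakubovich–Popov lemma [9].

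### B. Proof of Theorem 1

Convergence of the formation is (4).

(a) Here $m=\mu-G_H>0$. Let $V=\|z\|^2$. By (2), (5) and the inequality $2\eta\|z\|\le m\|z\|^2+\eta^2/m$,

$$\dot V=2k_0z^Tg\le-2k_0m\|z\|^2+2k_0\eta\|z\|\le-k_0mV+\frac{k_0}{m}\eta^2.$$

Integrating from $T$ to $t\ge T$ gives

$$V(t)\le e^{-k_0m(t-T)}V(T)+\frac1{m^2}\sup_{s\ge T}\eta(s)^2. \tag{10}$$

Let $t\to\infty$ and then $T\to\infty$. By (6), this proves (8).

(b) Lemma 1 gives $\mu-G_H>\mu-2G_H>0$. Part (a) therefore applies, and the second inequality of Lemma 1 gives

$$\limsup_{t\to\infty}\|z\|^2\le\frac{\eta^{*2}}{(\mu-2G_H)^2}\le\frac{\gamma_1k_0^2\,\eta^{*2}}{\lambda\,\sigma_{\min}(P)}.$$

Finally, $\eta^*\le\frac12M_H\|R^{*-1}\|\left(\|r_1^*\|^2+\|r_2^*\|^2\right)$ by its definition in (5), and (9) follows. ∎

*Remark.* The approach to the disk in (8) is exponential. Indeed, $V$ is bounded by (10) with $T=0$, and $\eta^2$ is a Lipschitz function of $R$ near $R^*$. Hence (4) and (10) with $T=t/2$ give $V(t)\le\eta^{*2}/m^2+O(e^{-\beta t})$, where $\beta=\frac12\min(k_0m,k_1,k_2)$.
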